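# Can The Data Lower The Cost Of Not Knowing The Radius?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rieder, Kohl and Ruckdeschel computed the efficiency that is lost if the radius of a shrinking neighborhood is completely unknown and one asymptotically linear estimator has to serve for all radii. Their radius–minimax estimator is the same for every $L_p$-risk. We ask whether an arbitrary estimator, for instance one that infers the radius from the sample, can have a smaller maximal inefficiency over all radii and all $p\ge1$. We answer this, in terms of local asymptotic risk, for a real-valued function of the parameter in any $L_2$-differentiable i.i.d. model in which the loss is positive.

For total variation neighborhoods, no estimator does better. For contamination neighborhoods, no estimator does better if and only if the radius–minimax influence curve is clipped on one side only. Thus, under contamination, the 50.5% for normal scale cannot be lowered, while the 18.1% for normal location can. We also determine the minimax inefficiency among all estimators exactly in the limit of high moments; for normal location under contamination the loss is numerically about 6%. If $p$ stays bounded, the radius–minimax estimator can always be improved.

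*Key Words and Phrases:* Infinitesimal neighborhoods; total variation, contamination; radius–minimax estimator; adaptive clipping; one-sided bias; $L_p$-risk.

*AMS/MSC classification:* 62F35, 62C20, 62F12.

## 1 Introduction and Summary

### 1.1 A Fixed Influence Curve

is what the statistician commits to in Rieder, Kohl and Ruckdeschel (2008), henceforth RKR. Its maximum risk over a neighborhood of radius $r/\sqrt n$ is divided by that of the best influence curve for this $r$, and the quotient is maximized over $r\ge0$. The smallest possible maximum $\bar\rho$ is the cost of not knowing the radius. Under contamination it is $1.181$ for normal location and $1.505$ for normal scale.

Two of the conclusions in RKR (Subsection 1.3) concern us. One is that estimating the radius does not seem worthwhile, because $\bar\rho$ is small. The other, based on Ruckdeschel and Rieder (2004), is that the optimal procedure is universal: it depends neither on a radius nor on the loss function.

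### 1.2 The Question

left open is whether $\bar\rho$ belongs to the statistical problem or only to the class of estimators. A large contamination is visible in the sample. An estimator that reacts to it may be nearly efficient at the ideal model and nearly most robust far away. Such estimators do not compete in RKR.

We admit all estimators, and require of them the same universality: one estimator has to serve for all radii and all $L_p$-risks. Is the radius–minimax estimator still minimax?

### 1.3 Four Conclusions

follow from our results. They refer to real-valued estimands in $L_2$-differentiable i.i.d. models with $\bar\rho>1$.

(i) *For total variation, the data cannot lower the cost.* The minimax inefficiency among all estimators is $\bar\rho$. This remains so if the competitor who knows $r$ and $p$ may use any estimator, too.

(ii) *For contamination, the clipping decides.* The value $\bar\rho$ is unimprovable if and only if the radius–minimax influence curve is clipped on one side only. Otherwise an improvement is obtained from the median of three asymptotically linear estimators.

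(iii) *The cost never disappears.* If only high moments are considered, it converges to an explicit value $K^2>1$. For normal location, $K^2=1.181$ under total variation and $K^2\approx1.06$ under contamination. For linear estimators these two systems have the same cost (RKR, Remark 3.3).

(iv) *The two conclusions of RKR belong together.* For any bounded range of $p$, and so for mean square error alone, some estimator beats $\bar\rho$. Where estimation of the radius is useless, it is so because of the demand for independence of the loss.

We do not determine the minimax value for mean square error alone. In the two-sided case of (ii), we show that the value over all $p\ge1$ lies in $[K^2,\bar\rho)$.

### 1.4 Comparison With Earlier Work

For a known radius, optimality among all estimators goes back to Huber (1968) and Rieder (1980), for over- and undershoot probabilities. Bias bounds for all estimators are given by Huber (1964) and He and Simpson (1993). For an unknown radius, adaptation up to constant factors is known; see Dalalyan and Minasyan (2022). Such results do not decide between $1$ and $1.181$. Luo and Gao (2024) treat confidence intervals, where even the rate changes.

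Closest to our question are Armstrong, Kline and Sun (2024), who continue Hodges and Lehmann (1952) and Bickel (1984). They minimax the mean square error, relative to an oracle knowing a bias bound, over all estimators. Their main model is bivariate normal with a scalar bias, and their solution is numerical and nonlinear. Conclusion (iv) is the counterpart of this phenomenon, and we prove it with the limited translation rule of Efron and Morris (1971). Conclusions (i)–(iii) appear to be new.

Several tools are borrowed. The change of measure in Subsection 4.4 is of the kind used by Bahadur (1960), Lepskii (1990), and Brown and Low (1996). Duality between two-point bounds and linear estimators underlies Donoho (1994) and, for two classes, Cai and Low (2005). Minima of maxima of linear estimators are used by Juditsky and Nemirovski (2020). One-sided clipping arises from projection on a contamination ball in Rieder (2000).

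Section 2 contains the setup and the theorems, Section 3 the evaluation in particular models, and Section 4 the proofs.

## 2 General Concept

### 2.1 Setup

#### 2.1.1 Ideal model

Let $\{P_\theta\}$, with open parameter set in $\mathbb R^k$, be $L_2$-differentiable at a fixed $\theta$, with scores $\Lambda$ and regular Fisher information $\mathcal I$. Expectation and the $L_2$-norm $\|\cdot\|$ of functions on the sample space refer to $P=P_\theta$. The estimand $t$ is real-valued and differentiable at $\theta$, with derivative $D\ne0$. The influence curves (ICs) form the set

$$\Psi=\{\eta\in L_2(P)\mid \mathrm E\,\eta=0,\ \mathrm E\,\eta\Lambda'=D\},$$

and $\Psi_b$ denotes the bounded ones. We put $\sigma(\eta)=\|\eta\|$. Its minimum $\sigma_{\min}$ is attained only by $\hat\eta=D\mathcal I^{-1}\Lambda$.

#### 2.1.2 Neighborhoods

Let $U_n(h,r)$ be the contamination ($*=c$) or total variation ($*=v$) ball of radius $r/\sqrt n$ about $P_{\theta+h/\sqrt n}$. The total variation distance is $d_v(Q,P)=\sup_A|Q(A)-P(A)|$. We distinguish upward and downward bias,

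$$\omega_\pm(\eta)=\operatorname{ess\,sup}(\pm\eta)\quad(*=c),\qquad \omega_\pm(\eta)=\operatorname{ess\,sup}\eta-\operatorname{ess\,inf}\eta\quad(*=v).$$

The usual bias term is $\omega=\omega_+\vee\omega_-$. Its minimum $\omega_{\min}$ over $\Psi$ is attained by some $\eta_\infty\in\Psi_b$.

#### 2.1.3 Risk and inefficiency

An estimator is any sequence $S=(S_n)$ of measurable functions of the sample. For $1\le p<\infty$ its risk is

$$R_p(S,r)=\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_{|h|\le M}\ \sup_{Q\in U_n(h,r)}\Big\|\,M\wedge\sqrt n\,\big|S_n-t(\theta+h/\sqrt n)\big|\,\Big\|_{L_p(Q^n)}. \tag{2.1}$$

The supremum over $h$ rules out superefficiency. With $Z\sim\mathcal N(0,1)$, let $G_p(w,s)=\|w+sZ\|_p$. The linear estimator

$$S_n^\eta=t(\theta)+\frac1n\sum_{i=1}^n\eta(X_i),\qquad\eta\in\Psi_b,$$

has risk $G_p(r\omega(\eta),\sigma(\eta))$. Here we use a version of $\eta$ that stays within its essential bounds. As in RKR, the benchmark is

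$$B_p(r)=\inf_{\eta\in\Psi_b}G_p\big(r\omega(\eta),\sigma(\eta)\big),$$

and $\big(R_p(S,r)/B_p(r)\big)^2$ is the inefficiency of $S$. For $p=2$ this is their relMSE.

**Remark 2.1** As usual in local asymptotics, estimators may depend on the center $\theta$ of the localization. Those that we construct are translation equivariant Lipschitz functions of finitely many $S^\eta$. The $S^\eta$ may therefore be replaced by any estimators having the same expansions uniformly over the neighborhoods. For constructions that do not use $\theta$, see Rieder (1994; Chap. 6). ////

### 2.2 Unknown radius

For every $p$ and $\eta\in\Psi_b$,

$$\sup_{r\ge0}\frac{G_p(r\omega(\eta),\sigma(\eta))}{B_p(r)}=\frac{\sigma(\eta)}{\sigma_{\min}}\vee\frac{\omega(\eta)}{\omega_{\min}}. \tag{2.2}$$

The minimizer $\bar\eta$ of the right side is the radius–minimax IC, and $\bar S=S^{\bar\eta}$ is the radius–minimax estimator. Denote the minimum by $\bar C$, so that $\bar\rho=\bar C^2$. **We assume $\bar\rho>1$ throughout.** Then $\bar\eta$ is unique, and

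$$\bar\sigma:=\sigma(\bar\eta)=\bar C\sigma_{\min},\qquad b:=\omega(\bar\eta)=\bar C\omega_{\min}. \tag{2.3}$$

See RKR (Theorem 2.1(b)), or Lemma 4.1 below. In the case $*=c$, their theorem also gives the form $\bar\eta=(-b)\vee(A\Lambda-a)\wedge b$. We call $\bar\eta$ *one-sided* if, for some row vector $A$ and some $a\in\mathbb R$,

$$\bar\eta=(A\Lambda-a)\wedge b\ \text{ a.e.}\qquad\text{or}\qquad\bar\eta=(A\Lambda-a)\vee(-b)\ \text{ a.e.} \tag{2.4}$$

For $J\subset[1,\infty)$, the minimax inefficiency among all estimators is

$$\rho^*(J)=\inf_S\ \sup_{p\in J}\ \sup_{r\ge0}\Big(\frac{R_p(S,r)}{B_p(r)}\Big)^2 .$$

We write $\rho^*=\rho^*([1,\infty))$ and $\rho^*_\infty=\lim_{p_0\to\infty}\rho^*([p_0,\infty))$. By (2.2),

$$\rho^*_\infty\le\rho^*\le\bar\rho. \tag{2.5}$$

### 2.3 Theoretical results

**Theorem 2.2**

(a) *If $*=v$, then $\rho_\infty^*=\rho^*=\bar\rho$.*

(b) *If $*=c$ and $\bar\eta$ is one-sided, then $\rho_\infty^*=\rho^*=\bar\rho$.*

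(c) *If $*=c$ and $\bar\eta$ is not one-sided, then $\rho^*<\bar\rho$. This is the case whenever $\mathcal L(\Lambda)=\mathcal L(-\Lambda)$.*

The next theorem gives the size of the possible gain for high moments.

**Theorem 2.3** *For $*=c,v$ we have $\rho^*_\infty=K^2$, where*

$$K=\max_\pm\ \sup_{\xi\in\Psi_b}\ \inf_{\eta\in\Psi}\ \max\Big\{\frac{\sigma(\eta)}{\sigma(\xi)},\ \frac{\omega_\pm(\eta)}{\omega(\xi)},\ \frac{\omega_\mp(\eta)}{\omega_{\min}}\Big\}. \tag{2.6}$$

*Moreover,*

$$K\ge C_+\vee C_->1,\qquad C_\pm=\min_{\eta\in\Psi}\Big\{\frac{\sigma(\eta)}{\sigma_{\min}}\vee\frac{\omega_\pm(\eta)}{\omega_{\min}}\Big\}. \tag{2.7}$$

**Proposition 2.4** *For $*=c,v$ and every bounded $J$, we have $\rho^*(J)<\bar\rho$.*

Finally, linearity may be removed from the benchmark as well. Let $B_p^*(r)=\inf_SR_p(S,r)$ be the minimax risk among all estimators when $r$ and $p$ are known.

**Theorem 2.5** *Let $*=v$, or let $*=c$ and $\mathcal L(\Lambda)=\mathcal L(-\Lambda)$. Then*

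$$G_p(r\omega_{\min},\sigma_{\min})\le B_p^*(r)\le B_p(r),\qquad\lim_{p\to\infty}\ \inf_{r\ge0}\frac{B_p^*(r)}{B_p(r)}=1. \tag{2.8}$$

*Hence $\rho^*_\infty=K^2$ also with $B_p^*$ in the place of $B_p$. For $*=v$,*

$$\min_S\ \sup_{p\ge1}\ \sup_{r\ge0}\Big(\frac{R_p(S,r)}{\inf_TR_p(T,r)}\Big)^2=\bar\rho, \tag{2.9}$$

*and the minimum is attained by $\bar S$.*

## 3 Evaluation In Particular Models

Here $k=1$ and $t(\theta)=\theta$. The numerical values of $\bar\rho$ and of the least favorable radius $r_0$, for which $\bar\eta$ is MSE-optimal, are quoted from RKR (Section 6). No numerical value enters the proofs of Section 4. Only the case $*=c$ needs discussion.

### 3.1 Normal and exponential scale

For normal scale, the optimal IC is clipped only from above if $r\le0.920$ (RKR, Subsection 3.4.1). Since $r_0=0.499$, Theorem 2.2(b) applies.

For exponential scale, an IC clipped only from above is proportional to $u\wedge\tau-\alpha$, where $\alpha=1-e^{-\tau}$. It solves equations (3.45)–(3.48) of RKR, with $r^2=e^{-\tau}/(\tau-\alpha)$, as long as $\alpha\le\tau-\alpha$. This means $\tau\ge1.594$, or $r\le0.505$. Since $r_0=0.495$, Theorem 2.2(b) applies again.

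### 3.2 Binomial and Poisson models

Suppose the observation $0$ has probability $\pi_0>1/2$; in the Poisson model, this means a mean below $\log2$. From $\mathrm E\,\bar\eta=0$ and $\bar\eta\le b$ we get $\bar\eta(0)\ge-b(1-\pi_0)/\pi_0>-b$. As $\bar\eta$ is nondecreasing, it is one-sided.

### 3.3 Normal location

The scores are symmetric, so Theorem 2.2(c) applies. The IC proportional to $u\wedge c+\mathrm E(Z-c)_+$ has

$$\omega_+=c+\frac{\varphi(c)}{\Phi(c)},\qquad\sigma^2=\frac{1+c\,\omega_+}{\Phi(c)}-\omega_+^2 .$$

The two ratios in (2.7) agree at $c\approx1.005$. By Lemma 4.2, this gives $K^2\ge C_\pm^2\approx1.060$. A coarse numerical evaluation of (2.6), with symmetrically clipped $\xi$ and asymmetrically clipped $\eta$, gives $K^2\approx1.06$. By Theorem 2.5, this gain is not caused by the linear benchmark.

### 3.4 Tabulated inefficiencies

| Model | $*$ | $\bar\rho$ | Among all estimators |
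|---|---|---|---|
| normal location | $v$ | 1.181 | $\rho^*=\rho^*_\infty=\bar\rho$ |
| normal scale | $v$ | 1.254 | $\rho^*=\rho^*_\infty=\bar\rho$ |
| exponential scale | $v$ | 1.222 | $\rho^*=\rho^*_\infty=\bar\rho$ |
| normal scale | $c$ | 1.505 | $\rho^*=\rho^*_\infty=\bar\rho$ |
| exponential scale | $c$ | 1.381 | $\rho^*=\rho^*_\infty=\bar\rho$ |
| Poisson, mean 0.5 | $c$ | 1.227 | $\rho^*=\rho^*_\infty=\bar\rho$ |
| normal location | $c$ | 1.181 | $\rho^*<\bar\rho$, $\ \rho^*_\infty\approx1.06$ |

## 4 Lemmas and Proofs

### 4.1 Influence curves

Let $\mathcal G$ be the convex set of bounded functions $q$ with $\mathrm E\,q=0$ such that $\inf q>-1$ if $*=c$, respectively $\mathrm E|q|<2$ if $*=v$. For centered $\eta\in L_2(P)$,

$$\omega_\pm(\eta)=\sup_{q\in\mathcal G}\mathrm E(\pm\eta q). \tag{4.1}$$

So $\omega_\pm$ are convex and weakly lower semicontinuous. Also $\sigma\le\omega$. By weak compactness, the minima defining $\omega_{\min}$, $\bar C$ and $C_\pm$ are attained, and $\omega_{\min}>0$.

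The map $f\mapsto(\mathrm Ef,\mathrm Ef\Lambda')$ sends the bounded functions onto $\mathbb R^{1+k}$. Otherwise a nontrivial linear combination of $1$ and the coordinates of $\Lambda$ would vanish, contrary to the regularity of $\mathcal I$. Fix bounded preimages $f_0,\dots,f_k$ of the unit vectors.

**Lemma 4.1** (a) *Every $\eta\in\Psi$ is the $L_2$-limit of ICs $\eta_M\in\Psi_b$ such that $\limsup_M\omega_\pm(\eta_M)\le\omega_\pm(\eta)$.*

(b) *Relations (2.2) and (2.3) hold, and $\bar\eta$ is unique.*

**Proof** (a) Truncate $\eta$ at $\pm M$, and restore the side conditions by adding a linear combination of $f_0,\dots,f_k$. Its coefficients tend to $0$.

(b) $G_p$ is a norm on $\mathbb R^2$ which is even in each argument, hence isotone on $[0,\infty)^2$. Therefore

$$B_p(r)\ge G_p(r\omega_{\min},\sigma_{\min})\ge r\omega_{\min}\vee\sigma_{\min}\|Z\|_p, \tag{4.2}$$

which gives "$\le$" in (2.2). The converse follows from $B_p(0)=\sigma_{\min}\|Z\|_p$ and $B_p(r)/r\to\omega_{\min}$ as $r\to\infty$.

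Suppose one of the two ratios of a minimizer were less than $\bar C$. A small admixture of $\eta_\infty$, respectively of a bounded IC close to $\hat\eta$, would then bring both below $\bar C$. So every minimizer satisfies (2.3). The midpoint of two different minimizers would be a minimizer of smaller norm, whence uniqueness. ////

**Lemma 4.2** *Let $*=c$ and $b'>\omega_{\min}$. An IC $\eta\le b'$ minimizes $\sigma$ among all ICs with $\omega_+\le b'$ if and only if $\eta=(A\Lambda-a)\wedge b'$ for some $A,a$. The analogous statement holds for $\omega_-$.*

**Proof** Put $Y=A\Lambda-a$. The function $Y\wedge b'$ is the unique minimizer of $\mathrm Ef^2-2\,\mathrm EfY$ over all $f\le b'$ in $L_2(P)$. As $\mathrm EfY$ is constant on $\Psi$, the condition is sufficient.

Conversely, consider the convex function

$$y\mapsto\inf\{\mathrm Ef^2\mid f\le b',\ (\mathrm Ef,\mathrm Ef\Lambda')=y\}.$$

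It is finite near $(0,D)$, since small combinations of $f_0,\dots,f_k$ may be added to $\eta_\infty$. So it has a subgradient $2(-a,A)$ there. The optimal IC then minimizes $\mathrm Ef^2-2\,\mathrm EfY$ over $f\le b'$, and equals $Y\wedge b'$. ////

If $\mathcal L(\Lambda)=\mathcal L(-\Lambda)$ and $*=c$, write $\mathrm E(\eta\mid\Lambda)=e(\Lambda)$ and put $\eta^s=\frac12\big(e(\Lambda)-e(-\Lambda)\big)$. If $*=v$, put $\eta^s=\eta$. In both cases,

$$\eta^s\in\Psi,\qquad\sigma(\eta^s)\le\sigma(\eta),\qquad\omega(\eta^s)\le\tfrac12\big(\omega_+(\eta)+\omega_-(\eta)\big). \tag{4.3}$$

### 4.2 Risks

Define $\Gamma_p(w,s)=\|w+sZ/\sqrt p\,\|_p$, so that $G_p(w,s)=\sqrt p\;\Gamma_p(w/\sqrt p,s)$. We have

$$\Gamma_p(w,s)^p=\sqrt{\frac p{2\pi}}\int\big(|w+sy|\,e^{-y^2/2}\big)^p\,dy .$$

Hence, for $w,s\ge0$ and $p\to\infty$,

$$\Gamma_p(w,s)\longrightarrow\Gamma_\infty(w,s):=\max_{y\ge0}\,(w+sy)\,e^{-y^2/2}. \tag{4.4}$$

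In particular, $\|Z\|_p/\sqrt p$ stays between positive constants, and the norms $\Gamma_p$ are uniformly Lipschitz. Thus $\Gamma_p(w,s)$ is jointly continuous on $[1,\infty]\times[0,\infty)^2$. For every $p\in[1,\infty]$, it increases strictly in each of $w,s>0$.

The risk $R_p(S,r)$ is nondecreasing in $p$ and $r$. It is convex in $S$, by Minkowski's inequality and

$$M\wedge|(1-\varepsilon)x+\varepsilon y|\le(1-\varepsilon)\Big(\frac M{1-\varepsilon}\wedge|x|\Big)+\varepsilon\Big(\frac M\varepsilon\wedge|y|\Big).$$

**Lemma 4.3** *Let $\eta=(\eta_1,\dots,\eta_m)'$ have coordinates in $\Psi_b$. Let $f\colon\mathbb R^m\to\mathbb R$ be continuous, with $f(y+c\mathbf 1)=f(y)+c$ for all $c\in\mathbb R$. Then the estimator*

$$S_n=t(\theta)+n^{-1/2}f\Big(n^{-1/2}\sum_{i=1}^n\eta(X_i)\Big)$$

*satisfies*

$$R_p(S,r)\le\sup_\beta\|f(W+r\beta)\|_p ,$$

*where $W\sim\mathcal N(0,\mathrm E\,\eta\eta')$ and $\beta$ ranges over the box $\prod_j[-\omega_-(\eta_j),\omega_+(\eta_j)]$.*

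**Proof** Let $(h_n)$ be bounded, $\theta_n=\theta+h_n/\sqrt n$, and $Q_n\in U_n(h_n,r)$. Then $d_v(Q_n,P)\to0$. By Lindeberg's theorem, $n^{-1/2}\sum_i\big(\eta(X_i)-\int\eta\,dQ_n\big)$ converges in law to $W$ under $Q_n^n$.

By differentiability, both $\sqrt n\int\eta_j\,dP_{\theta_n}$ and $\sqrt n\,(t(\theta_n)-t(\theta))$ equal $Dh_n+o(1)$. The vectors $\sqrt n\int\eta\,d(Q_n-P_{\theta_n})$ are bounded, and their accumulation points are of the form $r\beta$ with $\beta$ in the box. So every subsequence has a further one along which $\sqrt n\,(S_n-t(\theta_n))$ converges in law to some $f(W+r\beta)$. The truncated loss in (2.1) is bounded and continuous, and the assertion follows. ////

### 4.3 Two points and separation

For $h\in\mathbb R^k$, $r_1,r_2\ge0$, and $q_1,q_2\in\mathcal G$, put

$$g=h'\Lambda+r_2q_2-r_1q_1. \tag{4.5}$$

**Lemma 4.4** *For large $n$, there are $Q_{1,n}\in U_n(0,r_1)$ and $Q_{2,n}\in U_n(h,r_2)$ with the following property. If $u\in\mathbb R$ and events $A_n$ satisfy $Q_{2,n}^n(A_n)\ge\Phi(u)$ along a subsequence, then $\liminf Q_{1,n}^n(A_n)\ge\Phi(u-\|g\|)$ along it.*

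**Proof** With $\theta_n=\theta+h/\sqrt n$, take

$$dQ_{1,n}=\Big(1+\frac{r_1}{\sqrt n}\,q_1\Big)dP,\qquad dQ_{2,n}=\Big(1+\frac{r_2}{\sqrt n}\Big(q_2-\int q_2\,dP_{\theta_n}\Big)\Big)dP_{\theta_n}.$$

These eventually belong to the balls, because the inequalities defining $\mathcal G$ are strict. Note that $\sqrt n\int q_2\,dP_{\theta_n}\to\mathrm E\,q_2h'\Lambda$. So the log-likelihood ratios with respect to $P^n$ are

$$n^{-1/2}\sum_ig_j(X_i)-\tfrac12\|g_j\|^2+o_{P^n}(1),\qquad g_1=r_1q_1,\quad g_2=h'\Lambda+r_2q_2 .$$

By Le Cam's third lemma, $\log dQ_{2,n}^n/dQ_{1,n}^n$ is asymptotically $\mathcal N(-\frac12\|g\|^2,\|g\|^2)$ under $Q_{1,n}^n$. Now apply the Neyman–Pearson lemma. ////

Let $L_2^0$ denote the centered elements of $L_2(P)$.

**Lemma 4.5** *Let $F\colon[0,\infty)\to[0,\infty)$ be continuous, convex and nondecreasing. Let $\mathcal C\subset L_2^0\times\mathbb R$ be convex and contain all pairs $(h'\Lambda,Dh)$. Suppose $d\le F(\|g\|)$ for all $(g,d)\in\mathcal C$. Then there are $\eta\in\Psi$ and $\kappa\in\mathbb R$ such that*

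$$d\le\kappa+\mathrm E\,\eta g\quad\text{on }\mathcal C,\qquad\kappa+\sigma(\eta)\,y\le F(y)\quad\text{for all }y\ge0 .$$

**Proof** Separate $\mathcal C$ from the open convex set $\{(g,d)\mid d>F(\|g\|)\}$. This set projects onto all of $L_2^0$, so the hyperplane is not vertical. We obtain $\kappa$ and $\eta\in L_2^0$ satisfying the first inequality, and $\kappa+\mathrm E\,\eta g\le F(\|g\|)$ for all $g\in L_2^0$. The inequality $Dh\le\kappa+\mathrm E\,\eta\Lambda'h$ for all $h$ forces $\eta\in\Psi$. Finally, insert $g=y\eta/\|\eta\|$. ////

### 4.4 High moments

**Proof of Theorem 2.3**

*Lower bound.* Suppose that $R_p(S,r)\le CB_p(r)$ for all $p\ge p_0$ and $r\ge0$. Fix $\xi\in\Psi_b$, and put

$$s=C\sigma(\xi),\qquad b_1=C\omega(\xi),\qquad b_2=C\omega_{\min}.$$

Insert $\xi$ in $B_p$ and $\eta_\infty$ in $B_{p_0}$. With a constant $N$, we obtain for all $r$

$$R_p(S,r)\le G_p(rb_1,s)\quad(p\ge p_0),\qquad R_1(S,r)\le rb_2+N. \tag{4.6}$$

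We claim that, for all choices in (4.5),

$$|Dh|\le r_1b_1+r_2b_2+s\|g\|. \tag{4.7}$$

We may assume $|Dh|>r_2b_2$. Let $z>\|g\|$, and let $d_1>0$ and $d_2>r_2b_2$ satisfy $d_1+d_2<|Dh|$. For large $\lambda$, apply Lemma 4.4 to $\lambda h,\lambda r_1,\lambda r_2$ and the events

$$A_n=\big\{\sqrt n\,|S_n-t(\theta+\lambda h/\sqrt n)|\le\lambda d_2\big\}.$$

By Markov's inequality and (4.6),

$$\liminf_nQ_{2,n}^n(A_n)\ge1-\frac{\lambda r_2b_2+N}{\lambda d_2}>\Phi(u)$$

for all large $\lambda$, with some $u$ not depending on $\lambda$. Hence, for all large $\lambda$,

$$\liminf_nQ_{1,n}^n(A_n)\ge\Phi(u-\lambda\|g\|)\ge e^{-\lambda^2z^2/2}.$$

On $A_n$ we have $\sqrt n\,|S_n-t(\theta)|\ge\lambda d_1$ if $n$ is large. Put $w=r_1b_1$ and take $p=\lambda^2v^2$, with $v>0$ fixed. Then (4.6) yields

$$\lambda d_1e^{-z^2/(2v^2)}\le R_p(S,\lambda r_1)\le G_p(\lambda w,s)=\lambda\,\Gamma_p(w,sv).$$

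Let $\lambda\to\infty$. By (4.4),

$$d_1e^{-z^2/(2v^2)}\le\max_{y\ge0}\,(w+sy)\,e^{-y^2/(2v^2)}.$$

The function of $y$ is log-concave, and for $v^2=z(w+sz)/s$ it is stationary at $y=z$. Thus $d_1\le w+sz$. Letting $z\downarrow\|g\|$ and $d_1\uparrow|Dh|-r_2b_2$ proves (4.7).

Now apply Lemma 4.5 to $F(y)=sy$ and the set $\mathcal C$ of all pairs $(g,\,Dh-r_1b_1-r_2b_2)$. This set is convex, because $\{(r,rq)\mid r\ge0,\ q\in\mathcal G\}$ is. We obtain $\kappa\le0$ and an IC $\eta$ with $\sigma(\eta)\le s$. Taking $h=0$ and $(r_1,r_2)=(1,0)$ or $(0,1)$, we get $\mathrm E\,\eta q\le b_1$ and $-\mathrm E\,\eta q\le b_2$ for all $q\in\mathcal G$. By (4.1),

$$\sigma(\eta)\le C\sigma(\xi),\qquad\omega_+(\eta)\le C\omega(\xi),\qquad\omega_-(\eta)\le C\omega_{\min}.$$

The same argument for $-t$, $-S$ and $-\xi$ interchanges the signs. Therefore $K\le C$, and $K^2\le\rho^*_\infty$.

*Upper bound.* Fix $\delta>0$, and choose $m\ge1$ with $(1+\delta)^m\sigma_{\min}\ge\sigma(\eta_\infty)$. For $l=1,\dots,m$, let $\xi_l$ minimize $\omega$ subject to $\sigma\le(1+\delta)^l\sigma_{\min}$. These ICs exist by weak compactness, and are bounded by Lemma 4.1(a). Write $\sigma_l=\sigma(\xi_l)$ and $\omega_l=\omega(\xi_l)$; then $\omega_m=\omega_{\min}$.

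For each $\xi\in\Psi_b$ there is an $l$ with $\omega_l\le\omega(\xi)$ and $\sigma_l\le(1+\delta)\sigma(\xi)$. Hence, for all $p$ and $r$,

$$\min_lG_p(r\omega_l,\sigma_l)\le(1+\delta)B_p(r). \tag{4.8}$$

Put $K'=K+\delta$. For every pair $i,j$ there is an IC $\eta_{ij}$ with

$$\sigma(\eta_{ij})\le K'(\sigma_i\wedge\sigma_j),\qquad\omega_+(\eta_{ij})\le K'\omega_i,\qquad\omega_-(\eta_{ij})\le K'\omega_j .$$

Indeed, use (2.6) with $\xi_i$ and the upper sign if $\sigma_i\le\sigma_j$, and with $\xi_j$ and the lower sign otherwise. Define

$$S=\min_i\max_jS^{\eta_{ij}}. \tag{4.9}$$

For every $l$, the function $f(y)=\min_i\max_jy_{ij}$ lies between $\min_iy_{il}$ and $\max_jy_{lj}$. In the notation of Lemma 4.3, therefore, $|f(W+r\beta)|$ is at most the largest of the $2m$ variables

$$|K'r\omega_l+W_{lj}|,\qquad|K'r\omega_l-W_{il}|\qquad(i,j\le m).$$

Each of them has $L_p$-norm at most $K'G_p(r\omega_l,\sigma_l)$. As $l$ is arbitrary, (4.8) gives

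$$R_p(S,r)\le(2m)^{1/p}(K+\delta)(1+\delta)\,B_p(r)$$

for all $p$ and $r$. Let $p_0\to\infty$ and then $\delta\to0$ to obtain $\rho^*_\infty\le K^2$.

*Proof of (2.7).* Drop the middle term in (2.6), and let $\sigma(\xi)\to\sigma_{\min}$. This gives $K\ge C_+\vee C_-$. If $C_+=C_-=1$, both minimizers would equal $\hat\eta$. Then $\omega(\hat\eta)=\omega_{\min}$, contrary to $\bar\rho>1$. ////

**Proof of Theorem 2.2(a), (b)** By (2.5) and Theorem 2.3, it suffices to show $C_+\vee C_-\ge\bar C$. For $*=v$ we have $\omega_\pm=\omega$, so $C_\pm=\bar C$.

Let $*=c$ and $\bar\eta=(A\Lambda-a)\wedge b$. By Lemma 4.2, every IC has $\omega_+>b$ or $\sigma\ge\bar\sigma$. By (2.3), this implies $C_+\ge\bar C$. The other form in (2.4) gives $C_-\ge\bar C$. ////

### 4.5 Strict improvement

The inefficiency of $\bar S$ approaches $\bar\rho$ only for very small and very large $r/\sqrt p$. So it is enough to find an estimator that does better at these two ends.

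**Lemma 4.6** *Suppose there are an estimator $T$ and constants $C<\bar C$ and $N<\infty$ such that, for all $p\in J$ and $r\ge0$,*

$$R_p(T,r)\le\min\big\{C\sigma_{\min}\|Z\|_p+Nr,\ \ Cr\omega_{\min}+N\|Z\|_p\big\}. \tag{4.10}$$

*Then $\rho^*(J)<\bar\rho$.*

**Proof** Put $x=r/\sqrt p$. By (4.2) and (4.10), with some constant $N'$,

$$R_p(T,r)/B_p(r)\le C+N'\min\{x,1/x\}.$$

So this quotient is bounded by some $C_1$. Outside a suitable interval $0<x_0\le x\le x_1<\infty$, it is at most some $C_2<\bar C$.

Every IC has $\omega\ge\bar C\omega_{\min}$ or $\sigma\ge\bar C\sigma_{\min}$. Therefore

$$\frac{R_p(\bar S,r)}{B_p(r)}\le\frac{\bar C\;\Gamma_p(x\omega_{\min},\sigma_{\min})}{\Gamma_p(\bar Cx\omega_{\min},\sigma_{\min})\wedge\Gamma_p(x\omega_{\min},\bar C\sigma_{\min})}.$$

The right side never exceeds $\bar C$. On the compact set of $(p,x)\in[1,\infty]\times[x_0,x_1]$ it is continuous and less than $\bar C$, hence at most some $C_3<\bar C$.

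By convexity of the risk, the quotient for $(1-\varepsilon)\bar S+\varepsilon T$ is everywhere at most

$$\max\big\{(1-\varepsilon)\bar C+\varepsilon C_2,\ (1-\varepsilon)C_3+\varepsilon C_1\big\}.$$

This is less than $\bar C$ for small $\varepsilon>0$. ////

**Proof of Theorem 2.2(c)** Let $*=c$, and suppose $\bar\eta$ is not one-sided.

*Step 1: Three influence curves.* By Lemma 4.2, there are ICs $\eta_+,\eta_-$ with

$$\omega_+(\eta_+)\le b,\qquad\omega_-(\eta_-)\le b,\qquad\sigma(\eta_\pm)<\bar\sigma .$$

A small admixture of $\eta_\infty$ makes all these inequalities strict. By Lemma 4.1(a), we may then take $\eta_\pm$ bounded. For $0<\tau\le1$, define

$$T'=(1-\tau)\bar S+\tau\operatorname{med}\big(\bar S,S^{\eta_+},S^{\eta_-}\big). \tag{4.11}$$

The corresponding function $f$ in Lemma 4.3 is positively homogeneous and 1-Lipschitz for the maximum norm. For $\beta$ in the box, two coordinates are at most $b$, and two are at least $-b$. Hence $|f(\beta)|\le b$. With $W=(W_0,W_+,W_-)$ and $V_\tau=f(W)$, we obtain for some constant $N$

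$$R_p(T',r)\le\min\big\{\|V_\tau\|_p+Nr,\ \ rb+N\|Z\|_p\big\}. \tag{4.12}$$

Note that $\|W_0\|_p=\bar\sigma\|Z\|_p$. We shall find $\tau$ such that

$$\sup_{p\ge1}\ \|V_\tau\|_p\big/\|W_0\|_p<1. \tag{4.13}$$

*Step 2: Large $p$.* The median lies between $W_+$ and $W_-$. So

$$\|V_1\|_p\le2^{1/p}\big(\sigma(\eta_+)\vee\sigma(\eta_-)\big)\|Z\|_p .$$

Hence there are $\gamma>0$ and $p_1$ such that $\|V_\tau\|_p\le(1-\tau\gamma)\|W_0\|_p$ for all $p\ge p_1$ and all $\tau$.

*Step 3: Bounded $p$.* Write $W_\pm-W_0=Y_\pm-\kappa_\pm W_0$, where $(Y_+,Y_-)$ is centered normal and independent of $W_0$. By the Cauchy–Schwarz inequality,

$$\kappa_\pm=1-\mathrm E\,\eta_\pm\bar\eta\,/\,\bar\sigma^2>0 .$$

We have $V_\tau=W_0+\tau H$ with $H=\operatorname{med}(0,\,Y_+-\kappa_+W_0,\,Y_--\kappa_-W_0)$. The function $\mu(w)=\mathrm E(H\mid W_0=w)$ is odd and nonincreasing, and tends to $-\infty$ as $w\to\infty$. Therefore, for each $p\ge1$,

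$$\frac d{d\tau}\Big|_{\tau=0}\mathrm E|V_\tau|^p=p\;\mathrm E\big(|W_0|^{p-1}\operatorname{sign}(W_0)\,\mu(W_0)\big)<0 .$$

So for each $p$ there is a $\tau$ with $\|V_\tau\|_p<\|W_0\|_p$. This inequality persists for neighboring $p$ by continuity, and then for all smaller positive $\tau$ by convexity. By compactness, one $\tau$ serves for all $p\in[1,p_1]$, and the maximum of the quotient over this interval is less than $1$. Together with Step 2, this proves (4.13).

*Step 4: Conclusion.* Let $T=(1-\varepsilon)T'+\varepsilon S^{\eta_\infty}$, and use (4.12) and convexity. In the first bound, the coefficient of $\|Z\|_p$ stays below $\bar\sigma$ for small $\varepsilon$, uniformly in $p$, by (4.13). In the second bound, the coefficient of $r$ becomes $(1-\varepsilon)b+\varepsilon\omega_{\min}<b$. Thus (4.10) holds for $J=[1,\infty)$, and $\rho^*<\bar\rho$.

*Step 5: Symmetric scores.* Let $\mathcal L(\Lambda)=\mathcal L(-\Lambda)$. By (4.3) and uniqueness, $\bar\eta$ is an odd function of $\Lambda$. So each form in (2.4) implies the other, with $-a$ in the place of $a$. Suppose $\bar\eta=(Y-a)\wedge b$, where $Y=A\Lambda$.

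On $\{\bar\eta=-b\}$ we have $Y=a-b$. By oddness, $Y=b-a$ on $\{\bar\eta=b\}$. If $P(|\bar\eta|<b)>0$, oddness on this set gives $a=0$, and then $\bar\eta=Y$ almost everywhere. Otherwise $Y=(b-a)\bar\eta/b$ almost everywhere, and $b\ne a$ because $\bar\eta$ is not constant. In both cases $\bar\eta$ is linear in $\Lambda$. Then $\bar\eta=\hat\eta$, contrary to (2.3) and $\bar\rho>1$. ////

**Proof of Proposition 2.4** Let $J\subset[1,p_1]$. Choose $1<C<\bar C$, and $\xi\in\Psi_b$ with $\sigma(\xi)<C\sigma_{\min}$. Apply Lemma 4.3 to the pair $(\xi,\eta_\infty)$ and

$$f(y_1,y_2)=\operatorname{med}(y_1,\,y_2-M,\,y_2+M).$$

As $M\to\infty$,

$$\|f(W)-W_1\|_{p_1}=\big\|(|W_1-W_2|-M)_+\big\|_{p_1}\longrightarrow0 .$$

So for some $M$ we have $\|f(W)\|_p\le C\sigma_{\min}\|Z\|_p$ for all $p\in J$. Since $f$ is Lipschitz, the first bound in (4.10) follows. The second follows from $|f(W+r\beta)|\le r\omega_{\min}+|W_2|+M$. Now apply Lemma 4.6. ////

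### 4.6 The unrestricted benchmark

We use the Hájek–Le Cam asymptotic minimax theorem in the following form (van der Vaart and Wellner 1996; Theorem 3.11.5). Let the experiments $(Q_{n,u}^n)_{u\in\mathbb R^k}$ be asymptotically normal with information $\mathcal I$. Let $\ell\ge0$ be continuous, even, and nondecreasing on $[0,\infty)$. Then all statistics $T_n$ satisfy

$$\sup_{I\text{ finite}}\ \liminf_n\ \max_{u\in I}\int\ell(T_n-Du)\,dQ_{n,u}^n\ \ge\ \mathrm E\,\ell(\sigma_{\min}Z). \tag{4.14}$$

**Proof of Theorem 2.5** Clearly $B_p^*\le B_p$.

*The first inequality in (2.8).* For $r=0$ it follows from (4.14), so let $r>0$. Put $\nu=\max_{h\ne0}Dh/\mathrm E|h'\Lambda|$. By the Hahn–Banach theorem in $L_1(P)$, there is a function $f$ with $|f|\le\nu$ and $\mathrm Ef\Lambda'=D$. Applying (4.3) to $f-\mathrm Ef$ gives $\omega_{\min}\le2\nu$ if $*=v$, and $\omega_{\min}\le\nu$ if $*=c$.

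Given $0<w<r\omega_{\min}$, we can therefore choose $h$ with $Dh=w$ and

$$\mathrm E|h'\Lambda|<2r\quad(*=v),\qquad\mathrm E|h'\Lambda|<r\quad(*=c).$$

For each $u$ we construct $Q_{n,u}$ which eventually lies in both $U_n(u+h,r)$ and $U_n(u-h,r)$. Write $P_\pm=P_{\theta+(u\pm h)/\sqrt n}$.

For $*=v$, take $Q_{n,u}=P_{\theta+u/\sqrt n}$. Indeed, $\sqrt n\,d_v(Q_{n,u},P_\pm)\to\frac12\mathrm E|h'\Lambda|<r$.

For $*=c$, take $Q_{n,u}=(P_+\vee P_-)/(1+d_n)$, where $d_n=d_v(P_+,P_-)$. Then $Q_{n,u}\ge(1-d_n)P_\pm$, and $\sqrt n\,d_n\to\mathrm E|h'\Lambda|<r$. Since maxima commute with square roots, this sequence has the $L_2$-tangent $u'\Lambda+|h'\Lambda|-\mathrm E|h'\Lambda|$ at $P$.

In both cases the tangent is $u'\Lambda$ plus a term not depending on $u$. So the experiments are asymptotically normal with information $\mathcal I$.

Let $\ell(y)=\frac12\big(|y-w|^p+|y+w|^p\big)$, which is even and convex. The average of the truncated losses for the two centers satisfies

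$$\tfrac12\big((M\wedge|y-w|)^p+(M\wedge|y+w|)^p\big)\ge\tfrac12M^p\wedge\ell(y).$$

Apply (4.14) to the loss on the right and $T_n=\sqrt n\,(S_n-t(\theta))$, and let $M\to\infty$. We obtain

$$R_p(S,r)^p\ge\mathrm E\,\ell(\sigma_{\min}Z)=G_p(w,\sigma_{\min})^p .$$

Now let $w\uparrow r\omega_{\min}$.

*The limit in (2.8).* It suffices to consider sequences $p\to\infty$ and $r=r(p)$ with $r/\sqrt p\to x\in[0,\infty]$. If $x=0$ or $x=\infty$, then $G_p(r\omega_{\min},\sigma_{\min})/B_p(r)\to1$. To see this, use (4.2) and insert in $B_p$ a bounded IC close to $\hat\eta$, respectively $\eta_\infty$.

Let $0<x<\infty$. Passing to a subsequence, assume $B_p^*(r)/\sqrt p\to\gamma\in(0,\infty)$. Fix $0<x'<x$, and take $g$ from (4.5) with $r_1=r_2=x'$. Apply Lemma 4.4 with $h,r_1,r_2$ multiplied by $\sqrt p$, and with $u=\frac12\sqrt p\,\|g\|$. Let $A_n$ be the event that $S_n$ is closer to $t(\theta+\sqrt p\,h/\sqrt n)$ than to $t(\theta)$.

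The lemma shows that $Q_{1,n}^n(A_n)$ or $Q_{2,n}^n(A_n^c)$ has upper limit at least $\Phi(-u)$. Thus, once $x'\sqrt p\le r$,

$$B_p^*(r)\ge\tfrac12\sqrt p\,|Dh|\;\Phi\big(-\tfrac12\sqrt p\,\|g\|\big)^{1/p}.$$

In the limit, $Dh\le2\gamma\,e^{\|g\|^2/8}$. Apply Lemma 4.5 to the convex set of these pairs $(g,Dh)$. It provides $\eta\in\Psi$ and $\kappa$ with

$$\kappa\ge x'\big(\omega_+(\eta)+\omega_-(\eta)\big),\qquad\kappa+2y\,\sigma(\eta)\le2\gamma\,e^{y^2/2}\quad(y\ge0).$$

By (4.3), $\eta^s$ is bounded and $\Gamma_\infty\big(x'\omega(\eta^s),\sigma(\eta^s)\big)\le\gamma$. Consequently,

$$\limsup\frac{B_p(r)}{\sqrt p}\le\Gamma_\infty\big(x\,\omega(\eta^s),\sigma(\eta^s)\big)\le\frac x{x'}\,\gamma .$$

Letting $x'\uparrow x$ completes the proof of (2.8).

*Consequences.* By the limit in (2.8), the change of benchmark does not affect $\rho^*_\infty$. For $*=v$, the left side of (2.9) is therefore at least $\rho^*_\infty=\bar\rho$. On the other hand, by (2.3) and (2.8),

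$$R_p(\bar S,r)\le\bar C\,G_p(r\omega_{\min},\sigma_{\min})\le\bar C\,B_p^*(r)$$

for all $p$ and $r$. ////

## References

Armstrong, T.B., Kline, P. and Sun, L. (2024): Adapting to misspecification. arXiv:2305.14265.

Bahadur, R.R. (1960): On the asymptotic efficiency of tests and estimates. *Sankhyā* **22** 229–252.

Bickel, P.J. (1984): Parametric robustness: small biases can be worthwhile. *Ann. Statist.* **12** 864–879.

Brown, L.D. and Low, M.G. (1996): A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

Cai, T.T. and Low, M.G. (2005): On adaptive estimation of linear functionals. *Ann. Statist.* **33** 2311–2343.

Dalalyan, A.S. and Minasyan, A. (2022): All-in-one robust estimator of the Gaussian mean. *Ann. Statist.* **50** 1193–1219.

Donoho, D.L. (1994): Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

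Efron, B. and Morris, C. (1971): Limiting the risk of Bayes and empirical Bayes estimators, Part I. *J. Amer. Statist. Assoc.* **66** 807–815.

He, X. and Simpson, D.G. (1993): Lower bounds for contamination bias: globally minimax versus locally linear estimation. *Ann. Statist.* **21** 314–337.

Hodges, J.L. and Lehmann, E.L. (1952): The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.* **23** 396–407.

Huber, P.J. (1964): Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

Huber, P.J. (1968): Robust confidence limits. *Z. Wahrsch. verw. Gebiete* **10** 269–278.

Juditsky, A. and Nemirovski, A. (2020): Near-optimal recovery of linear and $N$-convex functions on unions of convex sets. *Inf. Inference* **9** 423–453.

Lepskii, O.V. (1990): On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

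Luo, Y. and Gao, C. (2024): Adaptive robust confidence intervals. arXiv:2410.22647.

Rieder, H. (1980): Estimates derived from robust tests. *Ann. Statist.* **8** 106–115.

Rieder, H. (1994): *Robust Asymptotic Statistics.* Springer, New York.

Rieder, H. (2000): Neighborhoods as nuisance parameters? Robustness vs. semiparametrics. arXiv:1412.1711.

Rieder, H., Kohl, M. and Ruckdeschel, P. (2008): The cost of not knowing the radius. *Stat. Methods Appl.* **17** 13–40. Numbering refers to the version of 25 April 2006.

Ruckdeschel, P. and Rieder, H. (2004): Optimal influence curves for general loss functions. *Statistics and Decisions* **22** 201–223.

van der Vaart, A.W. and Wellner, J.A. (1996): *Weak Convergence and Empirical Processes.* Springer, New York.
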